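# Bregman Finite-Sum Optimization at the Rate of the Mean Local Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for variance reduction charge each of the $n$ components for the largest curvature it has anywhere. We assume only that the mean curvature at each point is bounded: $\frac1n\sum_i\|\nabla^2f_i(x)\|\le\Lambda$. The constant $\Lambda$ can be of order $n$ times smaller than every component Lipschitz constant. Existing bounds then give no speedup over the $O(n\sqrt\tau)$ queries of full-batch acceleration, where $\tau=\Lambda D_\psi(x^*,x_0)/\varepsilon$. For convex composite sums in any finite-dimensional normed space, we give a Bregman method that uses $\widetilde O(n\tau^{1/3}+n^{5/6}\tau^{1/2})$ first-order component queries in expectation. It needs no upper bound on the curvature, no step-size cap and no bounded domain. For $\tau\le n$ it makes $\widetilde O(\tau^{1/3})$ passes over the data, which is optimal up to logarithms. Convexity of the components is essential: if only their average is convex, the complexity is $\Theta(n\sqrt\tau)$.

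## 1 Introduction

Let $\mathbf E$ be a finite-dimensional normed space. We consider

$$\min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

where the $f_i$ are convex, and $h$ is convex with a tractable Bregman proximal map for a strongly convex kernel $\psi$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. A *pass* is $n$ queries.

Three constants describe the curvature of the components:

$$L_{\max}=\max_i\sup_x\|\nabla^2f_i(x)\|\ \ge\ L_{\rm avg}=\frac1n\sum_i\sup_x\|\nabla^2f_i(x)\|\ \ge\ \Lambda=\sup_x\frac1n\sum_i\|\nabla^2f_i(x)\|.$$

Uniform sampling pays for $L_{\max}$ and importance sampling pays for $L_{\rm avg}$. We call $\Lambda$ the *mean local curvature*. It is much smaller than the other two when different components are sharply curved in different places.

Jin et al. [1] meet this situation. Their method Ada-BPSG sets its step from Barzilai–Borwein (BB) secant pairs [2] aggregated over the SAGA table [3]. Its guarantee requires a cap on the step computed from $L_{\max}$. In their Poisson experiment, the bound on $L_{\max}$ is about $2200$, while the typical local curvature is about $18$. The speedup there appears only after the cap is relaxed, which takes the method outside its theory.

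### 1.1 Related work and positioning

Sampling by known Lipschitz constants $L_i$ gives rates in $L_{\rm avg}$ [4, 5, 6], or in $\sum_i\sqrt{L_i}$ [7]. Rates under mean-squared smoothness are also known [8]. For a given $\Lambda$, every $L_i$ may be of order $n\Lambda$, and the mean-squared constant $L_{\rm ms}$ may be of order $\sqrt n\Lambda$. Table 1 shows that these rates then lose their whole advantage.

Adaptive samplers learn a distribution online [9, 10]. The guarantees in [10] depend on a cumulative sampling variance and on the $L_i$. Other methods adapt a scalar step [11, 12, 13], and Batardière and Kwon [14] note that smoothness along the trajectory suffices for theirs. Variance reduction under relative smoothness [15, 16] imposes a bound on each component separately. To our knowledge, no earlier result improves on $n\sqrt\tau$ in terms of $\Lambda$ alone.

**Table 1.** Query complexity up to logarithms, with $D_0=D_\psi(x^*,x_0)$ and $\tau=\Lambda D_0/\varepsilon$. A term involving the initial objective gap is omitted for [1].

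| Method | Curvature input | Guarantee | Worst case given $\Lambda$ |
|---|---|---|---|
| Accelerated gradient [17] | of $f$ only | $n\sqrt\tau$ | $n\sqrt\tau$ |
| Ada-BPSG [1] | $L_{\max}$ | $n+L_{\max}D_0/\varepsilon$ | $n\tau$ |
| Katyusha, Varag [5, 6] | all $L_i$ | $n+\sqrt{nL_{\rm avg}D_0/\varepsilon}$ | $n\sqrt\tau$ |
| Jin, Sidford and Tian [7] | all $L_i$ | $n+\sum_i\sqrt{L_iD_0/(n\varepsilon)}$ | $n\sqrt\tau$ |
| Mean-squared smoothness [8] | $L_{\rm ms}$ | $n+n^{3/4}\sqrt{L_{\rm ms}D_0/\varepsilon}$ | $n\sqrt\tau$ |
| **This paper** | any underestimate of $\Lambda$ | $n\tau^{1/3}+n^{5/6}\sqrt\tau$ | the same |

We use several earlier ideas. A table of affine minorants underlies stochastic dual coordinate ascent [18]. Doubling the weights of a light set of violators is Clarkson's device for linear programming [19]. Our outer loop is a contracting proximal method [20], related to Catalyst [21]. The lower bounds use random hidden directions [22] and local smoothing [23]. Hiding the links of a chain among the components is due to Carmon et al. [24], who study the maximum of $n$ losses and obtain the related term $n\varepsilon^{-2/3}$.

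*Can a stochastic Bregman method turn a small mean local curvature into a provable speedup, without being told which components are curved where?*

### 1.2 Contributions

- **A method that learns which components to sample.** It keeps one affine minorant per component and reweights the components whose minorants are inaccurate. It certifies its own progress, so its error bound holds on every run.
- **A polynomial speedup from mean local curvature alone.** Up to logarithms, Theorem 3.4 improves on full-batch acceleration by the factor $\min\{\tau,n\}^{1/6}$. It holds in every norm and needs no mini-batch moment constant. Theorem 3.5 gives a linear rate under relative quadratic growth.
- **Optimality and the role of convexity.** Theorem 3.6 shows that the exponent $1/3$ is optimal for $\tau\le n$. It also shows that no speedup is possible when the components may be nonconvex. For convex components and $\tau>n$, our upper and lower bounds do not match.

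## 2 Algorithm

### 2.1 Barzilai–Borwein curvature

For a convex differentiable $g$, put $s=v-u$ and $y=\nabla g(v)-\nabla g(u)$, and define

$$\mathrm{BB}_g(u,v):=\frac{\|y\|_*^2}{\langle y,s\rangle},\qquad \frac00:=0.$$

This is the reciprocal of the second BB step. We show that $\frac1n\sum_i\mathrm{BB}_{f_i}(u,v)\le\Lambda$. The bound applies only when all components use the *same* pair $(u,v)$. It gives no useful control of a table whose entries were evaluated at different points, and the method has to work around this.

### 2.2 The subproblem and its table

The outer loop produces subproblems

$$\min_v\ P(v):=\sum_{i=1}^ng_i(v)+r(v),\qquad \sum_i\mathrm{BB}_{g_i}(u,v)\le\kappa\quad(u,v\in X).\tag{2.1}$$

Here the $g_i$ are convex, and $r$ is closed and 1-strongly convex with domain $X$. Let $v^*$ be the minimizer and $P^*=P(v^*)$.

A *table* is a family $m=(m_i)$ of affine functions with $m_i\le g_i$. Define

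$$V(m):=\min_v\Big\{r(v)+\sum_im_i(v)\Big\}\le P^*,$$

and let $w(m)$ be the minimizer. Write $t_{i,w}$ for the tangent of $g_i$ at $w$.

Fix an *anchor* $z\in X$ and a *margin* $\Delta>0$. A table is *$(z,\Delta)$-admissible* if

$$m_i+\Delta\|\nabla m_i-\nabla g_i(z)\|_*\le g_i\quad\text{on }\mathbf E,\text{ for all }i.\tag{2.2}$$

Admissibility is preserved by convex combinations and by decreasing $\Delta$. The *lowered tangents*

$$\ell_{i,w}:=t_{i,w}-\Delta\|\nabla g_i(w)-\nabla g_i(z)\|_*$$

satisfy (2.2). The margin is what controls the slopes of entries evaluated at different points.

### 2.3 A reweighted phase

A phase receives an estimate $\hat\kappa\ge1$, an anchor $z$ and a table $m$ with gap $\delta:=P(z)-V(m)>0$. It sets

$$J=\lceil\log_2(n\hat\kappa)\rceil+3,\qquad N=\lceil2^{10}(J^4\hat\kappa)^{1/3}\rceil,\qquad K=2NJ,$$

$$\nu=\frac1{4J}\sqrt{\frac\delta{\hat\kappa}},\qquad \Delta=\frac\nu{32},\qquad \sigma=\frac\Delta{32},\qquad \gamma=\frac\delta{16n},\qquad \rho=\sqrt{\frac{8\delta}N}.\tag{2.3}$$

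The constants are not optimized. At $w=w(m)$, let

$$G_i:=\ell_{i,w}(w)-m_i(w),\qquad y_i:=\nabla g_i(w)-\nabla m_i.$$

Index $i$ is a *violator* if $G_i>\gamma+\sigma\|y_i\|_*$. One query tests this. For weights $q_i$, write $q(S)=\sum_{i\in S}q_i$.

**Algorithm 1 (Phase).**

1. Set $V_0=V(m)$, and $q_i=1$ for all $i$.
2. Run *blocks* until $N$ of them are completed. A block saves $\bar m=m$ and repeats the following.
   - With probability $\frac n{n+1}$, draw $i$ with probability proportional to $q_i$. If $i$ is a violator, *update*
   $$m_i\leftarrow m_i+\theta(\ell_{i,w}-m_i),\qquad\theta=\min\{1,G_i/\|y_i\|_*^2\}.$$
   - Otherwise *audit*: compute the set $S$ of all violators. If $q(S)\le q([n])/K$, call the audit *light* and double $q_i$ for every $i\in S$.
   - If $\|w(m)-w(\bar m)\|>\rho$, set $m\leftarrow(m+\bar m)/2$ and *abort* the block.
   - At its $J$-th light audit the block is *completed*. Record $w(m)$.
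3. If $V(m)\ge V_0+\delta/128$, return $(z,m)$.
4. Let $u$ be the mean of the $N$ recorded points. Subtract $\Delta\|\nabla g_i(u)-\nabla g_i(z)\|_*$ from each $m_i$. If now $P(u)-V(m)\le\delta/2$, return $(u,m)$. Otherwise return *fail*.

Informally, sampling finds violators quickly while their weight is large, and each update raises $V$. A component can be a violator at fewer than $J$ light audits. On each such occasion the iterate is within $2\rho$ of a point where that component was not a violator. The relevant slopes sum to about $\sqrt{\kappa\delta}$. Up to logarithms, the average loss is therefore $\rho\sqrt{\kappa\delta}/N\approx\delta\sqrt\kappa/N^{3/2}$, which explains the choice $N\approx\kappa^{1/3}$.

### 2.4 Main method

**Algorithm 2.** The input is $x_0$ and a guess $\Lambda_0>0$. Set $x=x_0$, $A=0$, $\hat\Lambda=\Lambda_0$, and $\Psi=D_\psi(\cdot,x_0)$ on $X=\operatorname{dom}h$. Repeat the following.

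1. Set $a=1/\hat\Lambda+\min\{A,(nA/\hat\Lambda)^{1/2}\}$, $A^+=A+a$ and $\hat\kappa=\hat\Lambda a^2/A^+$.
2. Form (2.1) with $r=\Psi+ah$ and
$$g_i(v)=\frac{A^+}nf_i(\xi(v)),\qquad \xi(v)=\frac{Ax+av}{A^+}.$$
3. Let $c=\arg\min_X\Psi$, $z=w((t_{i,c})_i)$ and $m=(t_{i,z})_i$.
4. While $P(z)-V(m)>\frac12\|z-c\|^2$, replace $(z,m)$ by the output of Algorithm 1. If a phase fails, double $\hat\Lambda$ and return to step 1.
5. Define the affine function $\ell$ by $A^+\ell\circ\xi=\sum_im_i$. Set $x\leftarrow\xi(z)$, $\Psi\leftarrow\Psi+a(\ell+h)$ and $A\leftarrow A^+$.

### 2.5 Implementation

The function $r+\sum_im_i$ equals $D_\psi(\cdot,x_0)+A^+h$ plus an affine term. Computing $w(m)$ is thus one ordinary Bregman proximal step. The memory is $O(n\dim\mathbf E)$, as for SAGA. Unlike Ada-BPSG, the method uses component values as well as gradients. Its only backtracking is the doubling of $\hat\Lambda$.

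## 3 Convergence Analysis

We first state the curvature bounds, then the guarantee for one phase, and then the rates and lower bounds. All proofs are in Appendix A.

### 3.1 Preliminaries

We write $\|\cdot\|_*$ for the dual norm and $D_g(v,u)=g(v)-g(u)-\langle\nabla g(u),v-u\rangle$. The *local curvature* of $g$ at $x$ is

$$\lambda_g(x):=\limsup_{u,v\to x,\ u\ne v}\frac{\|\nabla g(u)-\nabla g(v)\|_*}{\|u-v\|}.$$

It equals $\|\nabla^2g(x)\|$ when $g$ is $C^2$.

### 3.2 Assumptions

**Assumption 3.1.**

1. The function $h$ is proper, closed and convex, with domain $X$. The objective $F$ has a minimizer $x^*$.
2. The kernel $\psi$ is closed and convex. It is finite and 1-strongly convex on $X$, and differentiable at $x_0\in X$.
3. Each $f_i:\mathbf E\to(-\infty,\infty]$ is convex, and differentiable on an open set containing $X$.
4. For every $x\in X$, $\ \frac1n\sum_i\lambda_{f_i}(x)\le\Lambda$.

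### 3.3 Curvature bounds

**Lemma 3.2.**

(a) Under Assumption 3.1, $\frac1n\sum_i\mathrm{BB}_{f_i}(u,v)\le\Lambda$ for $u,v\in X$. The subproblems of Algorithm 2 satisfy (2.1) with $\kappa=\Lambda a^2/A^+$.

(b) Under (2.1), let $u,v\in X$ satisfy $\|u-v\|\le2^k\nu$, where $k\ge0$ is an integer and $\nu>0$. Then

$$\sum_i\Big[\nu\|\nabla g_i(v)-\nabla g_i(u)\|_*-D_{g_i}(v,u)\Big]_+\le\Big(\frac k4+1\Big)\kappa\nu^2.$$

The upper bounds use Item 4 only through (a). They therefore also hold when only the mean BB curvature is bounded.

### 3.4 Convex analysis

**Theorem 3.3 (One phase).** Let Algorithm 1 start from a $(z,\Delta)$-admissible table with gap $\delta>0$.

(a) Its expected number of queries is $O\big(J^{7/3}\hat\kappa^{1/3}(n+J^2\hat\kappa)\big)$.

(b) Any returned pair $(z',m')$ has gap at most $\frac{127}{128}\delta$, and $m'$ is $(z',\Delta)$-admissible.

(c) If $\hat\kappa\ge\kappa$, the phase never fails.

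**Theorem 3.4 (Main result).** Let Assumption 3.1 hold and let $0<\Lambda_0\le\Lambda$. After every execution of step 5, Algorithm 2 satisfies

$$F(x)-F(x^*)\le\frac{D_\psi(x^*,x_0)}A.$$

For $T>0$ put $\tau=\max\{1,\Lambda T\}$. The expected number of queries made until $A\ge T$ is

$$O\left(\big(n\tau^{1/3}+n^{5/6}\tau^{1/2}\big)\log^7\frac{2n\Lambda}{\Lambda_0}\right),\tag{3.1}$$

with a universal constant. Taking $T=D_\psi(x^*,x_0)/\varepsilon$ gives the cost of accuracy $\varepsilon$.

The algorithm does not use $T$ or $\varepsilon$. By Lemma 3.2(a), any nonzero mean BB curvature at a single pair of points is a valid $\Lambda_0$.

**Theorem 3.5 (Linear rate).** Suppose in addition that $\psi$ is differentiable on $X$ and that $F(x)-F(x^*)\ge\mu D_\psi(x^*,x)$ on $X$, with $\mu>0$ known. Restart Algorithm 2 from its current point whenever $A\ge2/\mu$. Then every round at least halves $F(x)-F(x^*)$, and its expected cost is (3.1) with $\tau=\max\{1,2\Lambda/\mu\}$.

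### 3.5 Lower bounds

Take $\mathbf E=\mathbb R^d$ with the Euclidean norm, $\psi=\frac12\|\cdot\|^2$, $h=0$ and $x_0=0$. Consider instances that satisfy Item 4 and have a minimizer with $\frac12\|x^*\|^2\le D_0$. An algorithm *solves* a class if, on each instance, it outputs an $\varepsilon$-minimizer with probability at least $2/3$. It may be randomized, may query anywhere, and knows $\Lambda$, $D_0$ and $\varepsilon$.

**Theorem 3.6.** Let $\tau=\Lambda D_0/\varepsilon$. For $d$ large enough in terms of $n$ and $\tau$, the following hold.

(a) If $27\le\tau\le n^3$, solving the instances with convex components requires more than $\frac n8\lfloor\tau^{1/3}/3\rfloor$ queries.

(b) If $\tau\ge225$, solving the instances with convex $f$ and arbitrary components requires more than $\frac n8\lfloor\sqrt\tau/15\rfloor$ queries.

By Markov's inequality, Theorem 3.4 matches (a) up to logarithms when $\tau\le n$. Accelerated gradient descent matches (b) up to a constant, because Item 4 makes $\nabla f$ $\Lambda$-Lipschitz. So for $225\le\tau\le n$, the optimal number of passes is $\widetilde\Theta(\tau^{1/3})$ with convex components and $\Theta(\tau^{1/2})$ without them.

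## 4 Examples

### 4.1 Smoothed geometric median

Let $f_i(x)=(\|x-a_i\|_2^2+n^{-2})^{1/2}$, where the points $a_i$ are at pairwise distance at least $1$. Then $\|\nabla^2f_i(x)\|\le1/f_i(x)$, with equality at $a_i$, so every $L_i$ equals $n$. At most one $a_i$ lies at distance less than $1/2$ from any $x$, so $\Lambda\le3$. Lipschitz importance sampling is uniform here, and it overstates the curvature by a factor of at least $n/3$.

### 4.2 Poisson inverse problem on the simplex

Take the $\ell_1$ norm, the entropy kernel and an interior $x_0$. Let $f_i(x)=\langle a_i,x\rangle-b_i\log\langle a_i,x\rangle$, with $a_i>0$ and $b_i\ge0$, as in [1]. The local curvature $b_i\|a_i\|_\infty^2/\langle a_i,x\rangle^2$ is convex in $x$, so the suprema over the simplex are attained at vertices:

$$\Lambda=\max_j\frac1n\sum_i\frac{b_i\|a_i\|_\infty^2}{a_{ij}^2},\qquad L_{\rm avg}=\frac1n\sum_i\max_j\frac{b_i\|a_i\|_\infty^2}{a_{ij}^2}.$$

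One small entry in every row makes $L_{\rm avg}$ large. It has a comparable effect on $\Lambda$ only if these entries are concentrated in a few columns.

## 5 Conclusion

For convex components, a bound on the mean curvature at each point is enough for a polynomial speedup over full-batch acceleration, in any norm. The speedup comes from learning which components to sample. It is optimal up to logarithms when $\tau\le n$, and it disappears without component convexity.

**Limitations and directions.** We do not determine the complexity for convex components when $\tau>n$, and we do not claim that the term $n^{5/6}\sqrt\tau$ is optimal. When the $L_i$ are known and $L_{\rm avg}$ is comparable to $\Lambda$, the methods of [5, 6, 7] remain faster. Our constants and logarithmic factors are large, and we report no experiments. The results do not cover the Ada-BPSG iteration itself with a relaxed cap.

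## Appendix A: Proofs

### A.1 Auxiliary inequalities

Strong convexity of $r$ gives, for every table and every $v$,

$$r(v)+\sum_im_i(v)\ge V(m)+\tfrac12\|v-w(m)\|^2.\tag{A.1}$$

If $\sum_im_i'=\sum_im_i+\zeta$ with $\zeta$ affine, then (A.1) and Young's inequality give

$$V(m')\ge V(m)+\zeta(w(m))-\tfrac12\|\nabla\zeta\|_*^2.\tag{A.2}$$

Adding (A.1) for $m$ at $w(m')$ and for $m'$ at $w(m)$ also gives $\|w(m')-w(m)\|\le\|\nabla\zeta\|_*$.

Averaging (A.1) for two tables and using the triangle inequality gives

$$V\Big(\frac{m+m'}2\Big)\ge\frac{V(m)+V(m')}2+\frac18\|w(m)-w(m')\|^2.\tag{A.3}$$

For a $(z,\Delta)$-admissible table, (A.1) and (2.2) at $v^*$ give

$$\tfrac12\|w(m)-v^*\|^2+\Delta\sum_i\|\nabla m_i-\nabla g_i(z)\|_*\le P^*-V(m).\tag{A.4}$$

Finally, the optimality condition at $v^*$ gives, for $v\in X$,

$$\tfrac12\|v-v^*\|^2+\sum_iD_{g_i}(v,v^*)\le P(v)-P^*.\tag{A.5}$$

### A.2 Proof of Lemma 3.2

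(a) A positive semidefinite form $H$ satisfies $\|Hs\|_*^2\le\|H\|\langle Hs,s\rangle$ by Cauchy–Schwarz. Suppose $f_i$ is $C^2$. Integrating along the segment and applying Cauchy–Schwarz again gives

$$\|y\|_*^2\le\langle y,s\rangle\int_0^1\lambda_{f_i}(u+ts)\,dt.\tag{A.6}$$

In general, Item 4 and compactness bound the local Lipschitz constants of $\nabla f_i$ near the segment. The mollifications of $f_i$ are convex and have uniformly bounded Hessians there. At each point $x$, the upper limit of their Hessian norms is at most $\lambda_{f_i}(x)$. The reverse Fatou lemma gives (A.6) again.

Averaging over $i$ proves the first claim. The second follows from

$$\mathrm{BB}_{g_i}(u,v)=\frac{a^2}{nA^+}\,\mathrm{BB}_{f_i}(\xi(u),\xi(v)).$$

(b) Put $z_j=v-2^{-j}(v-u)$ and $s_j=z_{j+1}-z_j=v-z_{j+1}$. Fix $i$ and let $y_j=\nabla g_i(z_{j+1})-\nabla g_i(z_j)$. The three-point identity reads

$$D_{g_i}(v,z_j)=D_{g_i}(v,z_{j+1})+D_{g_i}(z_{j+1},z_j)+\langle y_j,s_j\rangle.$$

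Hence $D_{g_i}(v,u)\ge\sum_{j<k}\langle y_j,s_j\rangle$. The arithmetic–geometric mean inequality gives

$$\nu\|y_j\|_*\le\langle y_j,s_j\rangle+\tfrac14\nu^2\,\mathrm{BB}_{g_i}(z_j,z_{j+1}).$$

Every secant pair satisfies $\|y\|_*\le\mathrm{BB}\cdot\|s\|$. Since $\|v-z_k\|\le\nu$,

$$\nu\|\nabla g_i(v)-\nabla g_i(z_k)\|_*\le\nu^2\,\mathrm{BB}_{g_i}(z_k,v).$$

So the $i$-th bracket in (b) is at most

$$\tfrac14\nu^2\sum_{j<k}\mathrm{BB}_{g_i}(z_j,z_{j+1})+\nu^2\,\mathrm{BB}_{g_i}(z_k,v).$$

The points $z_j$ do not depend on $i$, so (2.1) finishes the proof. ∎

### A.3 Proof of Theorem 3.3

All tables in step 2 are admissible, because their entries are convex combinations of initial entries and lowered tangents. The subtraction in step 4 makes the table $(u,\Delta)$-admissible, by the triangle inequality. Part (b) now follows from the tests in steps 3 and 4.

**Step 1: updates and aborted blocks.** Since $\theta\|y_i\|_*^2\le G_i$, (A.2) shows that an update raises $V$ by at least $\theta G_i/2$. The definition of a violator gives

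$$\theta G_i\ge\min\{\gamma,\sigma^2\},\qquad \theta G_i\ge\sigma\theta\|y_i\|_*.\tag{A.7}$$

By (A.3), the net gain of an aborted block is at least half the gain of its updates, plus a quantity larger than $\rho^2/8=\delta/N$. Therefore $V_0\le V(m)\le P^*\le V_0+\delta$ throughout step 2. This has three consequences.

- Fewer than $N$ blocks are aborted.
- At any time, the total gain of all updates so far is at most $2(V(m)-V_0)$.
- The number of updates is at most $U:=4\delta/\min\{\gamma,\sigma^2\}=O(n+J^2\hat\kappa)$.

**Step 2: weights.** There are at most $2N$ blocks, and hence at most $K$ light audits. Each multiplies the total weight by at most $1+1/K$, so the total weight never exceeds $en$. Since $\log_2(en)<J$,

$$\text{each index is a violator at fewer than $J$ light audits in the whole phase.}\tag{A.8}$$

**Step 3: cost.** Consider an iteration with current violator set $S$. If $q(S)>q([n])/K$, it makes an update with conditional probability at least $1/(2K)$. Otherwise it is a light audit with conditional probability $1/(n+1)$. The expected number of iterations is thus at most $2KU+(n+1)K$.

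An iteration uses at most two queries in conditional expectation, and the rest of the phase uses $O(n)$. Since $K=O(J^{7/3}\hat\kappa^{1/3})$, this proves (a).

For (c), assume $\hat\kappa\ge\kappa$ and that the phase reaches step 4. Let $V_1$ be the value of $V$ at the end of step 2. Then $V_1-V_0<\delta/128$. The rest of the argument is deterministic.

**Step 4: slopes.** Let $\beta_i$ be the initial value of $\|\nabla m_i-\nabla g_i(z)\|_*$ plus the sum of $\theta\|y_i\|_*$ over all updates of entry $i$. Then $\|\nabla m_i-\nabla g_i(z)\|_*\le\beta_i$ throughout, since averaging two tables preserves such a bound. By (A.4), (A.7) and Step 1,

$$\sigma\sum_i\beta_i\le\frac{\sigma\delta}\Delta+4(V_1-V_0)\le\frac\delta{16}.\tag{A.9}$$

By (A.4) and (A.5), all iterates $w(m)$ and the anchor $z$ lie within $\sqrt{2\delta}$ of $v^*$. So does the mean $u$. Because $8\hat\kappa\le2^J$ and $J\ge3$, any two of these points, or $v^*$, are at distance at most

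$$\sqrt{8\delta}\le4J\,2^{J/2}\nu\le2^{2J}\nu.$$

For each such pair, the sum in Lemma 3.2(b) is therefore at most

$$E:=J\hat\kappa\nu^2=\frac\delta{16J}.$$

**Step 5: nonviolators.** We compare the table with the tangents $t_i:=t_{i,u}$ at the output point. Define

$$\alpha_i:=\|\nabla g_i(u)-\nabla g_i(z)\|_*,\qquad e_i(v):=\big[\nu\|\nabla g_i(v)-\nabla g_i(u)\|_*-D_{g_i}(v,u)\big]_+.$$

Then $\sum_ie_i(v)\le E$ at every iterate $v$. If $i$ is not a violator for the table $m$, and $v=w(m)$, then

$$\begin{aligned}(t_i-m_i)(v)&=G_i+\Delta\|\nabla g_i(v)-\nabla g_i(z)\|_*-D_{g_i}(v,u)\\&\le\gamma+\sigma\beta_i+(\Delta+\sigma)\|\nabla g_i(v)-\nabla g_i(z)\|_*-D_{g_i}(v,u)\\&\le\gamma+\sigma\beta_i+(\Delta+\sigma)\alpha_i+e_i(v).\end{aligned}\tag{A.10}$$

The last line uses $\Delta+\sigma\le\nu$.

**Step 6: violators.** Fix a completed block $b$. Let $m$, $v_b$ and $S_b$ be the table, the iterate and the violator set at its last audit.

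Let $i\in S_b$. By (A.8), the block contains an earlier light audit at which $i$ is not a violator. Let $m'$ and $v'$ be the table and the iterate at that audit. Any two iterates of the block are within $2\rho$ of each other, so

$$(t_i-m_i')(v_b)\le(t_i-m_i')(v')+2\rho(\alpha_i+\beta_i).$$

Each update of entry $i$ between the two audits adds an affine function. That function is nonnegative at the iterate of the update and has slope of norm $\theta\|y_i\|_*$. Its value at $v_b$ is thus at least $-2\rho\theta\|y_i\|_*$. Hence $(m_i'-m_i)(v_b)\le2\rho\beta_i$, and

$$(t_i-m_i)(v_b)\le(t_i-m_i')(v')+2\rho(\alpha_i+2\beta_i).\tag{A.11}$$

Apply (A.10) at $v_b$ for $i\notin S_b$. For $i\in S_b$, apply (A.11) and then (A.10) at $v'$. Only the $J$ light-audit points of the block occur, so the terms $e_i$ sum to at most $JE$. Also $r(v_b)+\sum_im_i(v_b)=V(m)\le V_1$. With $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$, we obtain

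$$r(v_b)+\sum_it_i(v_b)\le V_1+n\gamma+JE+\sigma\beta+(\Delta+\sigma)\alpha+2\rho\sum_{i\in S_b}(\alpha_i+2\beta_i).\tag{A.12}$$

**Step 7: averaging.** Average (A.12) over the $N$ completed blocks. By convexity, the average of the left side is at least $r(u)+\sum_it_i(u)=P(u)$. By (A.8), each index lies in at most $J$ of the sets $S_b$. The parameters (2.3) satisfy $2\rho J/N\le\sigma$. Therefore

$$P(u)-V_1\le\frac\delta8+3\sigma\beta+2\Delta\alpha.$$

The gap tested in step 4 of the algorithm is $\delta':=P(u)-V_1+\Delta\alpha$. By (A.9),

$$\delta'\le\frac{5\delta}{16}+3\Delta\alpha.$$

To bound $\alpha$, apply Lemma 3.2(b) to the pairs $(v^*,u)$ and $(v^*,z)$, and use (A.5):

$$\nu\alpha\le(P(u)-P^*)+(P(z)-P^*)+2E\le\delta'+\frac98\delta.$$

Since $\Delta=\nu/32$, the last two displays give $\frac{29}{32}\delta'\le\frac{107}{256}\delta$. Thus $\delta'\le\frac{107}{232}\delta<\delta/2$, which proves (c). ∎

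### A.4 Proof of Theorem 3.4

**Accuracy.** We show by induction that, on $X$,

$$\Psi\le D_\psi(\cdot,x_0)+AF,\qquad AF(x)\le\min\Psi.\tag{A.13}$$

Both hold initially. In step 5 we have $\sum_im_i\le\sum_ig_i$ on $\mathbf E$, and $\xi$ is an affine bijection. So $\ell\le f$, which preserves the first inequality.

The new model is $\Psi^+=r+\sum_im_i-A\ell(x)$. The stopping test and strong convexity of $\Psi$ give

$$\begin{aligned}\min\Psi^+&\ge V(m)-Af(x)\\&\ge A^+f(\xi(z))+ah(z)+\Psi(z)-\tfrac12\|z-c\|^2-Af(x)\\&\ge A^+f(\xi(z))+ah(z)+Ah(x)\ \ge\ A^+F(\xi(z)).\end{aligned}$$

This proves (A.13). Evaluating it at $x^*$ gives the error bound.

**Parameters.** Put $Z=\hat\Lambda A$, so that $\hat\Lambda a=1+\min\{Z,\sqrt{nZ}\}$ and $\hat\kappa=(\hat\Lambda a)^2/(Z+\hat\Lambda a)$. We have $(\hat\Lambda a)^2\ge Z+\hat\Lambda a$ and $\hat\kappa\le\hat\Lambda a$, and Cauchy–Schwarz gives $(1+\sqrt{nZ})^2\le(1+n)(1+Z)$. Hence

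$$1\le\hat\kappa\le1+\min\{Z,n\}.\tag{A.14}$$

In particular $J=O(\log2n)$.

The table in step 3 is admissible for every margin. Within step 4 the gap decreases, and so does $\Delta$. Theorem 3.3 therefore applies to every phase. Since $\kappa=\hat\kappa\Lambda/\hat\Lambda$, a phase can fail only when $\hat\Lambda<\Lambda$. Thus $\hat\Lambda\le2\Lambda$ throughout, and there are at most $1+\log_2(\Lambda/\Lambda_0)$ failures.

**Phases per subproblem.** Let $g=\sum_ig_i$. Its gradient is $\kappa$-Lipschitz on $X$ by (2.1). Since $v^*=w((t_{i,v^*})_i)$, the initial anchor satisfies $\|z-v^*\|\le\kappa\|c-v^*\|$. Applying (A.2) to the tangent tables at $c$ and at $z$ bounds the initial gap by

$$\tfrac12\|\nabla g(z)-\nabla g(c)\|_*^2\le\tfrac12\kappa^2(1+\kappa)^2\|c-v^*\|^2.$$

Suppose the gap has fallen to $\frac18\|c-v^*\|^2$ or below. Then (A.5) gives $\|z-v^*\|\le\frac12\|c-v^*\|$ for the current anchor. So $\frac12\|z-c\|^2\ge\frac18\|c-v^*\|^2$, and step 4 stops.

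By Theorem 3.3(b), a subproblem therefore uses $O(\log(2+\kappa))=O(\mathcal L)$ phases, where $\mathcal L:=\log(2n\Lambda/\Lambda_0)$.

**Number of subproblems.** Put $Y=2\Lambda A$. Since $\hat\Lambda\le2\Lambda$, each execution of step 5 gives

$$Y^+\ge Y+1+\min\{Y,\sqrt{nY}\}.$$

So $Y$ reaches $n$ in $O(\log2n)$ steps. After that, $\sqrt Y$ grows by at least $\sqrt n/3$ per step. Counting failures, $O(\mathcal L+\sqrt{\tau/n})$ subproblems are started before $A\ge T$.

For all of them $Z<2\tau$. By (A.14) and Theorem 3.3(a), each phase has conditional expected cost $O(n\min\{\tau,n\}^{1/3}\mathcal L^{13/3})$. The bounds on the numbers of phases and subproblems are deterministic. Multiplying the three bounds gives (3.1). ∎

### A.5 Proof of Theorem 3.5

By Theorem 3.4, a round started at $x$ ends with error at most

$$\frac\mu2D_\psi(x^*,x)\le\frac12\big(F(x)-F(x^*)\big).$$

Its cost is (3.1) with $T=2/\mu$. ∎

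### A.6 Proof of Theorem 3.6

By rescaling, take $D_0=1/2$, so that $\varepsilon=\Lambda/(2\tau)$. Both constructions use a uniformly random orthonormal family $u_1,\dots,u_k\in\mathbb R^d$ and random indices $I_1,\dots,I_k$ independent of it. Given the earlier indices, each $I_j$ is uniform on a set of size at least $n/2$.

For constants $B,\omega>0$ independent of $d$, call a point $x$ *$l$-blind* if $\|x\|\ge B$ or if $|\langle u_j,x\rangle|\le\omega$ for all $j>l$.

**Lemma A.1.** Let $\mathcal O_0,\dots,\mathcal O_k$ be oracles such that $\mathcal O_l$ depends only on $(u_j,I_j)_{j\le l}$ and $\mathcal O_k$ is the true oracle. Assume the following.

1. If $l<k$ and $x$ is $l$-blind, the true answer at $(i,x)$ is $\mathcal O_{l+1}(i,x)$ when $i=I_{l+1}$, and $\mathcal O_l(i,x)$ otherwise.
2. Every $(k-1)$-blind point has error larger than $\varepsilon$.

Then, for large $d$, any algorithm with at most $nk/8$ queries fails with probability greater than $1/3$.

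*Proof.* Fix the algorithm's randomness and run it against a simulator with a level $l$, initially $0$. On a query $(i,x)$, the simulator increases $l$ by one if $l<k$ and $i=I_{l+1}$. It then returns $\mathcal O_l(i,x)$.

Until $I_{l+1}$ is queried at level $l$, the answers do not depend on it. Conditionally on the past, level $l$ therefore lasts more than $n/4$ queries with probability at least $1/2$. By comparison with a binomial variable, with probability at least $1/2$ at least $k/2$ levels last this long. In that case the final level is below $k$.

Given the indices, the event that a query is made at level $l$, and the query point, are determined by $u_1,\dots,u_l$. The same holds for the output. Each later $u_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-k$. By Chebyshev's inequality, each of these points fails to be blind at its level with probability at most $kB^2/(\omega^2(d-k))$.

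For large $d$, all of them are blind with probability at least $9/10$. On that event the simulated and true runs coincide, by condition 1. By condition 2, the algorithm fails with probability at least $2/5$. ∎

Put $\varrho=k^{-1/2}$ and $x^*=\varrho\sum_ju_j$, a unit vector. For convex $p$, the envelope

$$\operatorname{env}_Lp(x)=\min_w\Big\{p(w)+\frac L2\|x-w\|^2\Big\}$$

is convex with $L$-Lipschitz gradient. Its gradient is $L(x-w)$, where $w$ is the minimizer.

**Proof of (a).** Let $k=\lfloor\tau^{1/3}/3\rfloor\le n/3$, $L=n\Lambda/(2k)$ and $\omega=\varrho/(8k)$. Draw the $I_j$ without replacement. Define

$$\zeta_1(x)=\varrho-\langle u_1,x\rangle-2\omega,\qquad \zeta_j(x)=\langle u_{j-1}-u_j,x\rangle-2\omega\quad(j\ge2).$$

Let $Q_c(x)=\frac c2(\|x\|-1)_+^2$. Choose $c>0$ with $1/c+1/L=2/\Lambda$, so that $\operatorname{env}_LQ_c=Q_{\Lambda/2}$. Set

$$f_{I_j}=\operatorname{env}_L\max\{L\zeta_j,Q_c\},\qquad f_i=Q_{\Lambda/2}\ \text{ for all other }i.$$

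The components are convex and nonnegative, and they vanish at $x^*$. Their mean local curvature is at most $kL/n+\Lambda/2=\Lambda$. Let $\mathcal O_l$ answer with $Q_{\Lambda/2}$ in place of $f_{I_j}$ for $j>l$.

The minimizer defining $\operatorname{env}_LQ_c(x)$ is $sx$ for some $s\in(0,1]$, and its norm tends to infinity with $\|x\|$. If $L\zeta_j(sx)\le Q_c(sx)$, it is also the minimizer defining $f_{I_j}(x)$. Then $f_{I_j}$ and $Q_{\Lambda/2}$ have the same value and gradient at $x$.

This happens for every $j$ when $\|x\|\ge B$ and $B$ is large. At the other $l$-blind points it happens for every $j\ge l+2$, because $\zeta_j(sx)\le0$ there. This verifies condition 1.

For condition 2, enlarge $B$ so that $F\ge Q_{\Lambda/2}>\varepsilon$ when $\|x\|\ge B$. At any other $(k-1)$-blind point,

$$\sum_j\zeta_j(x)=\varrho-\langle u_k,x\rangle-2k\omega\ge\varrho/2.$$

Each $\zeta_j$ is $\sqrt2$-Lipschitz, so $f_{I_j}(x)\ge H(\zeta_j(x))$, where $H(s)=\min_t\{Lt_++\frac L4(s-t)^2\}$. The function $H$ is convex and nondecreasing, and equals $Ls^2/4$ on $[0,2]$. Jensen's inequality gives

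$$F(x)\ge\frac knH\Big(\frac\varrho{2k}\Big)=\frac\Lambda{32k^3}>\varepsilon.$$

Lemma A.1 proves (a).

**Proof of (b).** We slice one hard convex function by its values and give each slice to a random component. Let $k=\lfloor\sqrt\tau/15\rfloor$, $\omega=\varrho/(40k)$, $B=4$ and $c_j=\varrho/2-10j\omega$. Draw the $I_j$ independently and uniformly. Define

$$p_l(x)=\max\Big\{(\|x\|-1)_+,\ \max_{j\le l}\big(c_j-\tfrac12\langle u_j,x\rangle\big)\Big\},\qquad\varphi_l=\operatorname{env}_{1/\omega}p_l,\qquad\varphi=\varphi_k.$$

Each $p_l$ is 1-Lipschitz. Hence $\|\nabla\varphi_l\|\le1$ and $p_l-\omega/2\le\varphi_l\le p_l$. The value and gradient of $\varphi_l$ at $x$ depend only on the restriction of $p_l$ to the closed $\omega$-ball around $x$. Also $\min\varphi=\varphi(x^*)=0$.

Let $\chi_1,\dots,\chi_k$ be the piecewise linear partition of unity on $\mathbb R$ with $\chi_j=1$ on $[c_j-4\omega,c_j+4\omega]$ and linear transitions between consecutive intervals. Extend it by $\chi_1=1$ above $c_1$ and $\chi_k=1$ below $c_k$. Put $\Phi_j(s)=\int_{c_1}^s\chi_j$ and

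$$f_i^{(l)}=\frac{n\Lambda\omega}2\sum_{j\le l:\ I_j=i}\Phi_j\circ\varphi_l,\qquad f_i=f_i^{(k)}.$$

Let $\mathcal O_l$ be the oracle of $(f_i^{(l)})_i$. The average $f=\frac{\Lambda\omega}2(\varphi-c_1)$ is convex.

The gradient of $\Phi_j\circ\varphi$ is $\chi_j(\varphi)\nabla\varphi$. Near any real number at most two of the $\chi_j$ vary, each with slope at most $1/(2\omega)$ in absolute value. Therefore

$$\sum_j\lambda_{\Phi_j\circ\varphi}(x)\le\frac1\omega\sum_j\chi_j(\varphi(x))+\frac1\omega=\frac2\omega,$$

and Item 4 holds.

To check condition 1, first let $\|x\|\ge4$. The norm term attains the maximum on the whole $\omega$-ball, so all $\varphi_l$ have the same value and gradient at $x$. This value exceeds $c_1$, so all slices with $j\ge2$ vanish near $x$. Condition 1 follows in this case.

Now let $|\langle u_j,x\rangle|\le\omega$ for all $j>l$. On the $\omega$-ball, each affine piece with $j>l$ is within $\omega$ of $c_j$. The pieces with $j\ge l+2$ thus lie below piece $l+1$, so $\varphi$ and $\varphi_{l+1}$ have the same value and gradient at $x$. Moreover,

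$$\varphi(x)\ge c_{l+1}-\omega>c_{l+2}+6\omega,$$

so the slices with $j\ge l+2$ vanish near $x$. The true answer is therefore $\mathcal O_{l+1}(i,x)$.

If $i\ne I_{l+1}$, only slices with $j\le l$ occur in this answer. There are two cases.

- If $\varphi(x)\le c_{l+1}+4\omega$, then $\varphi_l(x)$ satisfies the same bound. On this half-line each $\Phi_j$ with $j\le l$ is constant and has zero derivative.
- Otherwise $p_k>c_{l+1}+3\omega$ on the $\omega$-ball, so $p_k=p_l$ there.

In both cases the answer equals $\mathcal O_l(i,x)$, which proves condition 1.

Finally, a $(k-1)$-blind point has $\varphi(x)\ge c_k-\omega\ge\varrho/5$. Its error is at least

$$\frac{\Lambda\omega\varrho}{10}=\frac\Lambda{400k^2}>\varepsilon.$$

Lemma A.1 proves (b). ∎
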